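# A SHORT PROOF OF OBREMSKI'S THEOREM ON LOCATING A MINIMUM WHEN THE ERROR DENSITY IS UNKNOWN

Claude

*Autonomous unpublished manuscript*

## Summary

Obremski [13] constructed a Kiefer-Wolfowitz procedure that estimates the error density as it runs. He showed that it converges almost surely and has the same normal limit as Abdelhamid's procedure for a known density. In brief, the function is assumed to decrease and then increase, and to be smooth with positive second derivative at its minimum. The density is symmetric, unimodal and continuously differentiable, with finite mean and finite Fisher information. We prove this theorem, for the same procedure and under the same assumptions, using only textbook probability. The proof needs no preliminary rate of convergence for the iterates, and it dispenses with two lower bounds originally imposed on the tuning constants.

## 1. Introduction

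The Kiefer-Wolfowitz (KW) procedure [12] approaches the point of minimum $\theta$ of a function $f$ by means of observations

$$Y_n=Z_n+\xi_n,\qquad Z_n=f(X_n+c_n)-f(X_n-c_n).\tag{1.1}$$

Here $X_n$ is the current approximation, $c_n\to0$, and the errors $\xi_n$ have density $g$. When $g$ is known, Abdelhamid [1] showed that the best transformation to apply to $Y_n$ is a multiple of the score $\varphi=-g'/g$. He and Anbar [2] independently obtained the corresponding result for the Robbins-Monro procedure [14]. Fabian [8], [9] removed the need to know $g$ in the Robbins-Monro case by estimating $\varphi$ from a histogram. Obremski did the same in the KW case. His Theorem 4.1 in [13] is our subject, and we know of no proof of it besides the original one.

That proof alternates between the iterates and the estimates. A logarithmic rate for $X_n-\theta$ gives consistency of the estimated Fisher information. An induction on the exponent then gives a polynomial rate. This rate gives mean square convergence of the estimated score, and a general normality theorem completes the argument. These steps rest on a convergence lemma from [7], several arguments from [8], a theorem and its extension from [9], and the main theorem of [6].

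The rates are needed because the histogram is built from the shifted errors $Z_i+\xi_i$, and it keeps cells whose mass is barely above a threshold $\tau_n\to0$. The mean square result of [9] assumes $\sum n^{-1}\tau_n^{-1}|Z_n|<\infty$. Thus it asks that the shifts be small, on average, compared with $\tau_n$.

Our main observation is that only their *squares* need be small compared with $\tau_n$. If $I$ is the Fisher information, a shift by $z$ changes the square root of the mass of a cell by at most $|z|\sqrt I/2$. The tuning conditions force $n^{-1/4}=o(\tau_n)$. On the other hand, convergence of $X_n$ alone gives $Z_n=O(c_n)$, and hence $Z_n^2=O(n^{-1/4})$. Both rate arguments can therefore be omitted. We prove that $X_n$ converges (Theorem 2.7) and deduce that all the estimates converge (Section 4). The limit law then follows by comparing $X_n$ with an explicit weighted sum (Theorem 3.1). No result of [13] or of [6]–[9] is assumed.

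Several ingredients are borrowed. The procedure is Obremski's. The histogram estimate, the form of the conclusions in Lemma 4.4, and the use of the sign of the mean step in Remark 2.6 are Fabian's [8], [9]. The pathwise proof of Theorem 2.7 is in the manner of Blum [5]. Reduction of a stochastic approximation to a weighted sum of errors goes back to Sacks [16]; see also Kersting [11] and Ruppert [15]. The inequalities of Lemma 4.3 are classical properties of Fisher information (see [10]), and bounds of this kind are familiar in adaptive estimation (Bickel [4], Schick [17]). Our contribution is to use them to separate the analysis of the histogram from the rate of the recursion.

## 2. Almost sure convergence of the procedure

### 2.1. *Basic notation*

Relations between random variables hold almost surely unless another meaning is stated. The word "eventually" and the symbols $o$ and $O$ refer to a fixed sample point, so the indices and constants involved may be random. We write $o_P(1)$ for a sequence tending to zero in probability, $\mathrm E^{\mathcal F}$ for conditional expectation, and $\chi_S$ for the indicator of $S$. We put $f^a(x)=f(x+a)-f(x-a)$. Distributions are regarded as measures. The norm and inner product of $L^2(G)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$.

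Besides the Borel-Cantelli and Kronecker lemmas and Lindeberg's central limit theorem, we use three standard facts.

(a) A series of martingale differences with summable variances converges.

(b) If $S$ is a sum of $n$ martingale differences bounded in absolute value by 1, then $P(|S|>x)\le2\exp(-x^2/(2n))$ for $x>0$ (Azuma [3]).

(c) If $q_n\to q$ almost everywhere and $\limsup\|q_n\|\le\|q\|<\infty$, then $\|q_n-q\|\to0$. This lemma of F. Riesz follows from Fatou's lemma applied to $2q_n^2+2q^2-(q_n-q)^2$.

### 2.2. *Assumption*

The function $f:R\to R$ is bounded on bounded intervals. Either $\gamma=1/4$ and $f$ is twice continuously differentiable near $\theta$, or $\gamma=1/6$ and $f$ is three times continuously differentiable near $\theta$. Moreover $M=f''(\theta)>0$, and the upper and lower derivatives of $f$ satisfy, for $k=2,3,\dots$,

$$\sup_{-k<x-\theta<-1/k}\overline Df(x)<0,\qquad\inf_{1/k<x-\theta<k}\underline Df(x)>0.\tag{2.2.1}$$

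### 2.3. *Assumption*

Assumption 2.2 holds. The $\sigma$-algebras $\mathcal F_n$ increase with $n$. The random variables $X_1,\dots,X_n$, $Y_1,\dots,Y_{n-1}$ and $C_n>0$ are $\mathcal F_n$-measurable. With

$$c_n=C_nn^{-\gamma},\qquad Z_n=f^{c_n}(X_n),\qquad\xi_n=Y_n-Z_n,$$

the conditional distribution of $\xi_n$ given $\mathcal F_n$ is a fixed distribution $G$ with mean zero. Its density $g$ is even, continuously differentiable and non-increasing on $[0,\infty)$, and $0<I=\int(g'/g)^2dG<\infty$.

The $\xi_n$ are then independent and identically distributed. Put $\varphi=-g'/g$ where $g>0$, and $\varphi=0$ elsewhere. The function $\varphi$ is odd and non-negative on $[0,\infty)$, and $\|\varphi\|^2=I$. Since $g'$ vanishes at the zeros of $g$, we have $g'=-\varphi g$ everywhere.

### 2.4. *Assumption*

Assumption 2.3 holds, $\varepsilon_0>0$, and $0<\varepsilon_1<\gamma/2$. The random function $h_n$ is jointly measurable with respect to $\mathcal F_n$ and the Borel sets. It is odd and non-negative on $[0,\infty)$. The random variable $D_n$ is $\mathcal F_n$-measurable, and

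$$|h_n|\le n^{\varepsilon_1},\qquad0\le D_n\le n^{\varepsilon_1},\qquad(\log n)^{-\varepsilon_0}\le C_n\le(\log n)^{\varepsilon_0}.\tag{2.4.1}$$

The bounds on $C_n$ are required only from some non-random index on.

Let $L_n=(\log(n\vee2))^{-1+\varepsilon_1}$ and $T_n(t)=(t\vee(-y_n))\wedge y_n$. Here $y_n=(\log(n\vee2))^{1-2\varepsilon_1}$; if $G$ has finite variance, $y_n=n^{\varepsilon_1}$ may be used instead. The recursion is

$$X_{n+1}=X_n-\frac{H_n(Y_n)}{nc_n},\qquad H_n=D_nh_n+L_nT_n.\tag{2.4.2}$$

### 2.5. *Assumption*

Assumption 2.4 holds and, for some number $C_*>0$,

$$C_n\to C_*,\qquad D_n\to(2MI)^{-1},\qquad\sup_{|z|\le n^{-1/8}}\|h_n(\cdot+z)-\varphi\|\to0.\tag{2.5.1}$$

This assumption is used in Theorem 3.1. It will be verified for Obremski's procedure in Section 4.

### 2.6. *Remark*

Under Assumption 2.4 we have $|H_n|\le3n^{2\varepsilon_1}$ and

$$\mathrm E^{\mathcal F_n}H_n(Y_n)=\Psi_n(Z_n),\qquad\text{where }\Psi_n(z)=\int H_n(t)g(t-z)\,dt.$$

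The function $\Psi_n$ is odd. For $z\ge0$ the term $D_nh_n$ contributes $D_n\int_0^\infty h_n(t)[g(t-z)-g(t+z)]\,dt\ge0$ to it. Hence

$$\Psi_n(z)\ge L_n\int T_n(t+z)\,dG(t)=L_n\int_0^zG\{t:|t+u|<y_n\}\,du\ge0,\qquad z\ge0.\tag{2.6.1}$$

Also $g(t-z)-g(t)=z\int_0^1(\varphi g)(t-sz)\,ds$, so Fubini's theorem gives

$$\Psi_n(z)=z\int_0^1\langle H_n(\cdot+sz),\varphi\rangle\,ds.\tag{2.6.2}$$

Finally, on each compact interval to the right of $\theta$, the difference quotients of $f$ have a positive lower bound. Indeed, if a quotient equals $m$, repeated bisection gives nested intervals with quotients at most $m$. At their common point $\underline Df\le m$, and (2.2.1) applies. To the left of $\theta$ there is likewise a negative upper bound.

### 2.7. *Theorem*

*Under Assumption 2.4, $X_n\to\theta$, and $|Z_n|\le n^{-1/8}$ eventually.*

PROOF. Take $\theta=0$. Write $X_{n+1}=X_n-N_n-e_n$ with $N_n=\Psi_n(Z_n)/(nc_n)$. From a non-random index on, the $e_n$ are martingale differences and

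$$|N_n|+|e_n|\le9n^{-1+\gamma+2\varepsilon_1}(\log n)^{\varepsilon_0}.$$

This bound is square summable, because $\gamma+2\varepsilon_1<1/2$. So $N_n\to0$ and $\sum e_n$ converges. The sequence $x_n=X_n-\sum_{i\ge n}e_i$ therefore satisfies

$$x_{n+1}=x_n-N_n,\qquad x_n-X_n\to0.$$

Fix $a>0$ and let $n$ be large. If $x_n\le a$, then $x_{n+1}\le2a$. If $x_n>a$, then $X_n>c_n$, so $Z_n>0$ and $N_n\ge0$ by Remark 2.6. Thus $x_n\vee2a$ is eventually non-increasing.

Suppose that its limit $x$ exceeds $2a$. Then $X_n\to x$ and $\sum N_n$ converges. The $Z_n$ are bounded, and by Remark 2.6 there is an $m>0$ with $Z_n\ge2mc_n$ eventually. As $y_n\to\infty$, (2.6.1) gives eventually

$$N_n\ge\frac{L_nZ_n}{2nc_n}\ge\frac{mL_n}{n}.$$

This is impossible, since $\sum L_n/n=\infty$. Hence $\limsup X_n\le2a$ for every $a>0$. The same argument with signs reversed gives $\liminf X_n\ge0$.

Since $f$ is Lipschitz near $0$ and $\gamma\ge1/6$, it follows that $Z_n=O(c_n)=o(n^{-1/8})$. ∎

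## 3. Asymptotic normality of the procedure

The limit of $D_n$ in (2.5.1) is chosen so that the linearized recursion contracts by the factor $1-1/n$. Such a recursion telescopes when multiplied by $n$, and we compare $X_n$ with its solution. Put

$$\beta=\frac12-\gamma,\qquad\kappa=\frac1{2MIC_*},\qquad b=\begin{cases}0&\text{if }\gamma=1/4,\\ C_*^2f'''(\theta)/(6M)&\text{if }\gamma=1/6.\end{cases}$$

### 3.1. *Asymptotic normality theorem*

*Under Assumption 2.5,*

$$n^\beta(X_{n+1}-\theta)=-\frac b{1-\beta}-\frac\kappa{\sqrt n}\sum_{i=1}^n\Big(\frac in\Big)^\gamma\varphi(\xi_i)+o_P(1).\tag{3.1.1}$$

*In particular, $n^\beta(X_n-\theta)$ is asymptotically normal with mean $-b/(1-\beta)$ and variance $[4(1+2\gamma)IM^2C_*^2]^{-1}$.*

PROOF. Take $\theta=0$.

(i) *The mean step.* We have $L_n\sup_{|z|\le1}\|T_n(\cdot+z)\|\to0$. For the logarithmic choice of $y_n$ this holds because $L_ny_n\to0$. When $G$ has finite variance it holds because $|T_n(t)|\le|t|$. By (2.5.1) and Theorem 2.7, therefore,

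$$\sup_{|z|\le|Z_n|}\|H_n(\cdot+z)-(2MI)^{-1}\varphi\|\to0.\tag{3.1.2}$$

It follows from (2.6.2) that $\Psi_n(Z_n)=((2M)^{-1}+o(1))Z_n$. Also, eventually,

$$Z_n=f^{c_n}(0)+\int_0^{X_n}\!\!\int_{-c_n}^{c_n}f''(u+v)\,dv\,du=f^{c_n}(0)+(2M+o(1))c_nX_n.$$

Since $f'(0)=0$, Taylor's formula gives $f^c(0)=o(c^2)$ if $\gamma=1/4$, and $f^c(0)=(f'''(0)/3+o(1))c^3$ if $\gamma=1/6$. In both cases

$$\Psi_n(Z_n)/c_n=(1+\rho_n)X_n+(b+o(1))n^{-\beta},\qquad\rho_n\to0.\tag{3.1.3}$$

(ii) *The noise.* Let $\zeta_n=C_n^{-1}(H_n(Y_n)-\Psi_n(Z_n))$. Given $\mathcal F_n$, the variable $\zeta_n-\kappa\varphi(\xi_n)$ has mean zero and variance

$$s_n^2=\big\|C_n^{-1}\big(H_n(\cdot+Z_n)-\Psi_n(Z_n)\big)-\kappa\varphi\big\|^2.$$

By (3.1.2) and $\Psi_n(Z_n)\to0$, we have $s_n\to0$. Put $\eta_n=(\zeta_n-\kappa\varphi(\xi_n))\chi_{\{s_n\le1\}}$. These are martingale differences, and $\mathrm E\eta_n^2\to0$ by bounded convergence. Moreover $\zeta_n=\kappa\varphi(\xi_n)+\eta_n$ eventually. Setting

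$$B_n=bn^{-\beta}+n^\gamma(\kappa\varphi(\xi_n)+\eta_n),$$

we can now write the recursion as

$$X_{n+1}=\Big(1-\frac{1+\rho_n}n\Big)X_n-\frac{B_n}n+o(n^{-1-\beta}).\tag{3.1.4}$$

(iii) *The comparison.* Let $W_1=0$ and $W_{n+1}=-n^{-1}\sum_{i\le n}B_i$, so that

$$W_{n+1}=(1-1/n)W_n-B_n/n.$$

Orthogonality of martingale differences gives $\mathrm E|W_n|=O(n^{-\beta})$ and

$$\mathrm E\Big(n^{\beta-1}\sum_{i\le n}i^\gamma\eta_i\Big)^2\le\frac1n\sum_{i\le n}\mathrm E\eta_i^2\to0.$$

As $n^{\beta-1}\sum_{i\le n}i^{-\beta}\to(1-\beta)^{-1}$, the variable $n^\beta W_{n+1}$ has the expansion on the right of (3.1.1).

Let $R_n=X_n-W_n$. Subtracting the two recursions, we find that eventually

$$|R_{n+1}|\le\Big(1-\frac1{2n}\Big)|R_n|+\frac{o(1)}n\big(|W_n|+n^{-\beta}\big).$$

Multiply by $\sqrt{n+1}$, use $\sqrt{n+1}\,(1-1/(2n))\le\sqrt n$, and sum. Because

$$A_n=\sum_{i\le n}i^{-1/2}\big(|W_i|+i^{-\beta}\big)$$

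tends to infinity, the result is $\sqrt n\,R_n=o(A_n)$. But $\mathrm EA_n=O(n^\gamma)$, so $n^{-\gamma}A_n$ is bounded in probability. Hence $n^\beta R_n=o_P(1)$, which proves (3.1.1).

The $\varphi(\xi_i)$ are independent and identically distributed with mean $0$ and variance $I$. The weights $n^{-1/2}(i/n)^\gamma$ tend to zero uniformly, and the sum of their squares tends to $(1+2\gamma)^{-1}$. Lindeberg's theorem gives a normal limit with variance $\kappa^2I/(1+2\gamma)$, as stated. ∎

## 4. The main result

The following is Theorem 4.1 of [13]. The auxiliary observations $U_l$ and $V_l$ serve to estimate $f''(\theta)$ and $f'''(\theta)$.

### 4.1. *Theorem*

*Let $k_1<k_2<\cdots$ be positive integers with $l/k_l\to0$, and let $d_l=dl^{-\alpha}$ with $d>0$ and $0<\alpha<1/6$. Let Assumptions 2.2 and 2.3 hold, where $\mathcal F_n$ is generated by $X_1,Y_1,\dots,Y_{n-1}$ and by the random variables $U_l,V_l$ with $k_l<n$. Suppose that, for a constant $K$ and all $l$ from a non-random index on,*

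$$\begin{aligned}\mathrm E^{\mathcal F_{k_l}}U_l&=(2d_l)^{-2}(f^{d_l})^{d_l}(X_{k_l}),&\quad\mathrm{Var}^{\mathcal F_{k_l}}U_l&\le Kd_l^{-4},\\ \mathrm E^{\mathcal F_{k_l}}V_l&=(2d_l)^{-3}((f^{d_l})^{d_l})^{d_l}(X_{k_l}),&\mathrm{Var}^{\mathcal F_{k_l}}V_l&\le Kd_l^{-6}.\end{aligned}\tag{4.1.1}$$

*Let $X_n$ be given by the procedure 4.2, and count observations by $2t_n=2n+7\,\mathrm{card}\{l:k_l<n\}$. Then $X_n\to\theta$, and $t_n^{1/2-\gamma}(X_n-\theta)$ is asymptotically normal with*

(i) *mean $0$ and variance $[6IM^2C^2]^{-1}$, if $\gamma=1/4$;*

(ii) *mean $0$ and variance $[(16/3)IM^2C^2]^{-1}$, if $\gamma=1/6$ and $f'''(\theta)=0$;*

(iii) *mean $-(Q/128)^{1/3}$ and variance $(|Q|/2^{11/2})^{2/3}$, if $\gamma=1/6$ and $f'''(\theta)\ne0$.*

*Here $Q=3f'''(\theta)M^{-3}I^{-1}$, the cube root is the real one, and $C$ is the constant in 4.2 (iv).*

### 4.2. *The procedure*

We use the conventions that an empty average is $0$ and that $1/0=\infty$. The starting values are $h_1^\circ=0$, $w_1=0$ and any $C_1>0$.

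(i) *Estimation of the derivatives.* Let $u_n$ and $v_n$ be the averages of the $U_l$ and of the $V_l$ over $\{l:k_l<n\}$.

(ii) *The histogram and the estimate of $I$.* Choose positive numbers $\Delta_n,\tau_n,\delta_n$ such that, for some $r<1/2$,

$$\Delta_n\to0,\qquad\tau_n=o(\Delta_n),\qquad\delta_n=o(\tau_n),\qquad n^{-r}=o(\delta_n\tau_n).\tag{4.2.1}$$

Let $G_n$ be the empirical distribution of $Y_1,\dots,Y_n$. The *cells* at stage $n$ are the intervals $J=((2j-2)\Delta_n,2j\Delta_n]$, with $j$ an integer. A cell is *kept* if $G_n(J)>\tau_n$. The function $h_{n+1}^\circ$ has the value

$$a_J=\frac{G_n(J-\delta_n)-G_n(J+\delta_n)}{2\delta_nG_n(J)}\tag{4.2.2}$$

on each kept cell $J$, and is zero elsewhere. Put $w_{n+1}=\int(h_{n+1}^\circ)^2dG_n$.

(iii) *Estimation of the score.* Form $h_n^\circ$ as in (ii), possibly with another choice of sequences satisfying (4.2.1). Let $h_n$ be the odd function with

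$$h_n(t)=\Big(\frac{h_n^\circ(t)-h_n^\circ(-t)}2\vee0\Big)\wedge\big(n^{\varepsilon_1}\chi_{(-n,n)}(t)\big),\qquad t\ge0.\tag{4.2.3}$$

Here and below $\varepsilon_0$ and $\varepsilon_1$ are as in Assumption 2.4.

(iv) *The span.* If $\gamma=1/6$ and $f'''(\theta)\ne0$, let

$$C_n=\Big[\Big(\frac3{2v_n^2w_n}\Big)^{1/6}\vee(\log n)^{-\varepsilon_0}\Big]\wedge(\log n)^{\varepsilon_0},\qquad n\ge2.$$

In the other cases let $C_n=C$, a positive constant.

(v) *The recursion.* Put $D_n=(2(u_n\vee0)w_n)^{-1}\wedge n^{\varepsilon_1}$, and define $X_{n+1}$ by (2.4.2).

In [13] the threshold $\tau_n$ is called $\varepsilon_n$. There it must also be at least $(\log n)^{-\beta_0}$ in (ii) and at least $n^{-\beta_1}$ in (iii), for some $\beta_0>0$ and $0<\beta_1<1/2-\gamma-2\varepsilon_1$. We need neither bound, nor the condition $\varepsilon_0<\varepsilon_1/2$ imposed there.

### 4.3. *Lemma*

*Let $g$ be as in Assumption 2.3, and let $\nu$ be a probability measure with bounded support. Let $G_\nu$ be the distribution with density $g_\nu(t)=\int g(t-z)\,d\nu(z)$. For disjoint bounded intervals $J$ with $G_\nu(J)>0$,*

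$$\sum_J\frac{\big(\int_Jg_\nu'\big)^2}{G_\nu(J)}\le I.\tag{4.3.1}$$

*For every bounded interval $J$,*

$$\Big(\sqrt{G_\nu(J)}-\sqrt{G(J)}\Big)^2\le\frac I4\int z^2\,d\nu(z).\tag{4.3.2}$$

PROOF. Since $g'=-\varphi g$, the Schwarz inequality gives

$$\Big(\int_Jg_\nu'\Big)^2\le G_\nu(J)\int\!\!\int_J(\varphi^2g)(t-z)\,dt\,d\nu(z).$$

Dividing by $G_\nu(J)$ and summing proves (4.3.1). When $\nu$ is a point mass, the same inequality shows that $p(z)=G(J-z)$ satisfies $(p')^2\le Ip$. So $\sqrt{p+\epsilon}$ has derivative bounded by $\sqrt I/2$ for each $\epsilon>0$, and therefore $|\sqrt{p(z)}-\sqrt{p(0)}|\le|z|\sqrt I/2$. For general $\nu$ we have $G_\nu(J)=\int p\,d\nu$, and (4.3.2) follows from the triangle inequality in $L^2(\nu)$. ∎

### 4.4. *Lemma*

*Let Assumption 2.3 hold with $Z_n=O(n^{-1/8})$, and let $h_n^\circ$ and $w_n$ be as in 4.2 (ii). With probability one, $w_n\to I$ and, simultaneously for all real sequences $z_n=O(n^{-1/8})$,*

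$$h_n^\circ(t+z_n)\to\varphi(t)\ \text{ whenever }g(t)>0,\qquad\|h_n^\circ(\cdot+z_n)\|^2\to I.\tag{4.4.1}$$

PROOF. The condition on $z_n$ is unaffected by a shift of index, so we may work with $h_{n+1}^\circ(\cdot+z_n)$. By (4.2.1), $n^{-1/2}\le n^{-r}=o(\tau_n^2)$. Thus

$$n^{-1/4}+\delta_n^2=o(\tau_n).\tag{4.4.2}$$

(i) *The sampling error.* Let $\mathcal J_n$ be the family of cells that meet $[-n,n]$. It has $O(n/\Delta_n)=O(n^2)$ members. Since $\mathrm E|\xi_1|<\infty$, we have $\xi_n/n\to0$, and so $\max_{i\le n}|Y_i|=o(n)$. Hence eventually every kept cell belongs to $\mathcal J_n$.

Let $\mu_n$ be the empirical distribution of $Z_1,\dots,Z_n$. For a non-random interval $S$,

$$n\big(G_n(S)-G_{\mu_n}(S)\big)=\sum_{i\le n}\big(\chi_S(Y_i)-G(S-Z_i)\big)$$

is a sum of martingale differences bounded by 1. By 2.1 (b), its absolute value exceeds $n^{1-r}$ with probability at most $2\exp(-n^{1-2r}/2)$. The Borel-Cantelli lemma now shows that eventually

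$$|G_n(S)-G_{\mu_n}(S)|\le n^{-r}\quad\text{for all }S\in\{J,\,J-\delta_n,\,J+\delta_n\},\ J\in\mathcal J_n.\tag{4.4.3}$$

Fix a sample point at which these statements and $Z_n=O(n^{-1/8})$ hold, and then fix a sequence $z_n$. The rest of the proof is deterministic, and the error terms are uniform over the cells concerned.

(ii) *Comparison of masses.* Let $\nu_n$ be the convolution of $\mu_n$ with the uniform distribution on $[-\delta_n,\delta_n]$. Put

$$p_J=\int_Jg_{\nu_n},\qquad q_J=-\int_Jg_{\nu_n}'=\frac{G_{\mu_n}(J-\delta_n)-G_{\mu_n}(J+\delta_n)}{2\delta_n}.$$

The last equality holds because $g_{\nu_n}(t)=G_{\mu_n}((t-\delta_n,t+\delta_n])/(2\delta_n)$.

The second moments of $\mu_n$, of $\nu_n$ and of the point mass at $z_n$ are $O(n^{-1/4}+\delta_n^2)$, which is $o(\tau_n)$ by (4.4.2). Apply (4.3.2) to these three measures and use (4.4.3). For $J\in\mathcal J_n$ we find that

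$$\sqrt{G_n(J)},\quad\sqrt{p_J},\quad\sqrt{G(J-z_n)}\quad\text{all equal}\quad\sqrt{G(J)}+o(\sqrt{\tau_n}).\tag{4.4.4}$$

On kept cells $G_n(J)>\tau_n$, so the ratio of any two of these four masses tends to 1 uniformly. By (4.4.3), $|a_JG_n(J)-q_J|\le n^{-r}/\delta_n=o(\tau_n)$. Therefore, on kept cells,

$$a_J=(1+o(1))\frac{q_J}{p_J}+o(1).\tag{4.4.5}$$

(iii) *Passage to the limit.* All sums below are over kept cells. We have $\sum p_J\le1$, and $\sum q_J^2/p_J\le I$ by (4.3.1). Hence (4.4.5) and Minkowski's inequality give

$$\|h_{n+1}^\circ(\cdot+z_n)\|^2=\sum a_J^2G(J-z_n)=(1+o(1))\sum a_J^2p_J\le I+o(1).\tag{4.4.6}$$

The $\nu_n$ are carried by a fixed bounded interval and converge weakly to the point mass at 0. Since $g$ and $g'$ are continuous, $g_{\nu_n}\to g$ and $g_{\nu_n}'\to g'$ uniformly on bounded sets. Suppose that $g(t)>0$, and let $J$ be the cell at stage $n$ containing $t+z_n$. Then

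$$\frac{p_J}{2\Delta_n}\to g(t),\qquad\frac{q_J}{2\Delta_n}\to-g'(t).$$

As $\tau_n=o(\Delta_n)$, (4.4.4) shows that $J$ is eventually kept, and (4.4.5) gives $a_J\to\varphi(t)$. This is the first part of (4.4.1). The second follows from it by Fatou's lemma and (4.4.6). Finally, the case $z_n=0$ yields

$$w_{n+1}=\sum a_J^2G_n(J)=(1+o(1))\|h_{n+1}^\circ\|^2\to I.\qquad∎$$

PROOF OF THEOREM 4.1. The procedure satisfies Assumption 2.4 by construction. By Theorem 2.7, $X_n\to\theta$ and $Z_n=O(n^{-1/8})$. So Lemma 4.4 applies to both histograms, and in particular $w_n\to I$. We now check (2.5.1).

Let $|z_n|\le n^{-1/8}$, and apply (4.4.1) to $z_n$ and to $-z_n$. Since $\varphi$ is odd and non-negative on $[0,\infty)$, (4.2.3) gives $h_n(t+z_n)\to\varphi(t)$ whenever $t\ne0$ and $g(t)>0$. By the symmetry of $G$,

$$\|h_n(\cdot+z_n)\|\le\tfrac12\|h_n^\circ(\cdot+z_n)\|+\tfrac12\|h_n^\circ(\cdot-z_n)\|\to\|\varphi\|.$$

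Thus $\|h_n(\cdot+z_n)-\varphi\|\to0$ by 2.1 (c). This holds for all such sequences on a single event of probability one, which proves the last relation in (2.5.1).

By (4.1.1), from a non-random index on, the variables $U_l-\mathrm E^{\mathcal F_{k_l}}U_l$ and $V_l-\mathrm E^{\mathcal F_{k_l}}V_l$ are martingale differences with variances $O(l^{6\alpha})$. Since $\sum l^{6\alpha-2}<\infty$, their averages tend to zero by 2.1 (a) and Kronecker's lemma. Eventually $\mathrm E^{\mathcal F_{k_l}}U_l$ is a weighted average of $f''$ over $[X_{k_l}-2d_l,X_{k_l}+2d_l]$. Hence $u_n\to M$. If $\gamma=1/6$, then $\mathrm E^{\mathcal F_{k_l}}V_l$ is eventually a weighted average of $f'''$ over $[X_{k_l}-3d_l,X_{k_l}+3d_l]$, and $v_n\to f'''(\theta)$.

It follows that $D_n\to(2MI)^{-1}$ and $C_n\to C_*$. Here $C_*=C$ in cases (i) and (ii), and $C_*^6=3/(2f'''(\theta)^2I)$ in case (iii). Assumption 2.5 is verified, and Theorem 3.1 applies.

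With $m=\mathrm{card}\{l:k_l<n\}$ we have $m/n\le m/k_m\to0$. So $t_n/n\to1$, and $n$ may be replaced by $t_n$ in the normalization. In cases (i) and (ii), $b=0$ and $4(1+2\gamma)$ equals $6$ and $16/3$ respectively. In case (iii), $C_*^2f'''(\theta)/M=(Q/2)^{1/3}$, and the mean and variance are

$$-\frac{C_*^2f'''(\theta)}{4M}=-\Big(\frac Q{128}\Big)^{1/3},\qquad\frac3{16IM^2C_*^2}=\frac{C_*^4f'''(\theta)^2}{8M^2}=\Big(\frac{|Q|}{2^{11/2}}\Big)^{2/3}.\qquad∎$$
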